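# On the Exponential Cost of Iterative Distribution Transfer in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative distribution transfer (IDT) transports one distribution to another by repeatedly matching their marginals along a random orthonormal basis. We determine how the number of iterations depends on the dimension $d$ for data of bounded size. For two independent Gaussian samples of $N\ge5$ points, IDT needs $e^{\Theta(d)}$ iterations, and for exponentially many of them it makes essentially no progress. The cause is a mean-field fixed point at which source and target are orthogonal, and which is linearly stable exactly when $N\ge 5$. For larger $N$, the lower bound extends to every constant step size and every number of directions per step. The matching upper bound comes from a proof that IDT reaches every finitely supported target, from every source, when $d\ge3$.

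## 1 Introduction

Optimal transport on the line reduces to sorting. The IDT algorithm of Pitié, Kokaram and Dahyot [1] uses this fact in $\mathbb R^d$: it draws a random basis, matches the source to the target along each basis vector, and repeats. The algorithm and its variants are used in color and texture transfer [1, 2], density estimation [3, 4] and generative modeling [5, 6]. With a step size, it is stochastic gradient descent on the sliced Wasserstein distance [2, 7].

Each iteration is cheap, so the cost of the method is decided by the number of iterations. This paper asks: *does IDT match a small data set within a number of iterations polynomial in the dimension?* We show that it does not, even for five random points. For such data,

$$\text{number of iterations}=\exp\big(\Theta(\text{dimension})\big).$$

The sliced distance and its gradient both stay bounded away from zero for exponentially long. The process is held in place by the noise of the random directions.

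### 1.1 Our contributions

For Haar-distributed bases, we establish the following.

- IDT needs $e^{\Omega(d)}$ iterations on random clouds of any fixed size $N\ge5$. For every constant step size, the same holds at all sufficiently large $N$, whether an iteration uses one direction or a full basis.
- For $d\ge3$, IDT reaches any finitely supported target exactly, whatever the weights, the source and the rule for breaking ties. For point clouds of fixed size and shape it takes $e^{O(d)}$ iterations, so the lower bound is tight.
- For $d\ge3$, IDT converges from every source for a dense $G_\delta$ set of targets in Wasserstein space.

## 2 Motivation

The published convergence theory centers on Gaussian targets. An entropy argument gives convergence of IDT to the standard Gaussian [1, 8], and Cozzi and Santambrogio [9] extend it to the continuous-time flow. Li and Moosmüller [7] allow other targets. They use decreasing steps and assume that the iterates stay in a compact set whose only critical point is the target.

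The closest quantitative work is that of Thurin, Boyer and Nadjahi [10]. They prove polynomial rates for a Gaussian source and an isotropic Gaussian target under decreasing steps. They leave open the case of non-elliptic distributions. They also leave open the behavior of nearly constant steps, which are faster in their experiments and for which they suggest Markov chain tools. The published lower bounds that we know of are linear in $d$ and concern Gaussian data [11]. Our results rule out rates polynomial in the dimension at any constant step size.

Another line of work studies spurious critical points of the sliced loss [12, 13], including stable ones [14]. The obstruction found here is not a critical point (Section 6.2).

Our analysis uses the Gram matrix method for random networks with batch normalization. Yang et al. [15] linearize a mean-field Gram recursion at a permutation-symmetric fixed point. Joudaki, Daneshmand and Bach [16] compare the finite-width Markov chain with that fixed point, uniformly in depth, assuming geometric ergodicity. Our chain converges only at an exponentially small rate, so we derive concentration from local stability, as in the theory of exit times [17].

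## 3 Problem settings and background

**Notation and terminology.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $x^{\otimes2}=xx^\top$. A *frame* is an orthonormal basis. The vector $v^\uparrow$ is $v$ sorted increasingly. The vector $s(u,v)$ is $v$ rearranged into the order of $u$. The sliced distance $SW_2^2(\mu,\nu)$ is the average of $W_2^2$ between the projections of $\mu$ and $\nu$ on a uniform unit vector. The standard normal distribution function is $\Phi$.

**Setup.** The columns of $X_0,Y\in\mathbb R^{d\times N}$ are the source and target points. Fix a step size $\gamma\in(0,1]$ and a number of directions $1\le k\le d$. Each iteration draws an independent Haar frame $(q_1,\dots,q_d)$ and sets

$$X_{\ell+1}=X_\ell+\gamma\sum_{j\le k}q_j\big(s(X_\ell^\top q_j,Y^\top q_j)-X_\ell^\top q_j\big)^\top. \tag{1}$$

IDT is the case $\gamma=1$, $k=d$. We denote the empirical measures of $X_\ell$ and $Y$ by $\mu_\ell$ and $\nu$.

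IDT is also defined for general measures. Real random variables $U,U'$ are *comonotone* if $(U-\tilde U)(U'-\tilde U')\ge0$ almost surely, where $(\tilde U,\tilde U')$ is an independent copy of the pair. Comonotone variables with the same law are equal almost surely.

Given a sequence of frames, a *run* is a sequence of random vectors $x_0,x_1,\dots$ such that, for each vector $q$ of the $\ell$-th frame,

- $\langle x_\ell,q\rangle$ is distributed as the projection of $\nu$ on $q$, and
- $\langle x_{\ell-1},q\rangle$ and $\langle x_\ell,q\rangle$ are comonotone.

Here $x_\ell$ is the position of a random particle and $\mu_\ell$ is its law. The definition covers monotone transport maps, and sorting with any rule for ties. Let $T$ be the first $\ell$ with $\mu_\ell=\nu$. No particle moves after time $T$.

**The Gram chain.** Let $H=\mathbf 1^\perp\subset\mathbb R^N$ and $n=N-1$. Since $s(u+a\mathbf 1,v+b\mathbf 1)=s(u,v)+b\mathbf 1$, the centered clouds also obey (1). Place them side by side to form a linear map $Z_\ell:H\oplus H\to\mathbb R^d$. Its Gram matrix $G_\ell=Z_\ell^\top Z_\ell$ has blocks $G^{XX}_\ell$, $G_\ell^{XY}$ and $G^{YY}$, the last of which is constant.

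Put $\psi(u,v)=((1-\gamma)u+\gamma s(u,v),\,v)$ and $\xi_j=\sqrt d\,Z_\ell^\top q_j$. Expanding in the frame gives

$$G_{\ell+1}=G_\ell+\frac1d\sum_{j\le k}\big(\psi(\xi_j)^{\otimes2}-\xi_j^{\otimes2}\big). \tag{2}$$

The mean-field map is

$$F(G)=\mathbb E\,\psi(\xi)^{\otimes2},\qquad \xi\sim\mathcal N(0,G).$$

It is smooth on positive definite matrices, because the Gaussian density is smooth in $G$ and $\psi$ grows linearly. Since $\psi$ is positively homogeneous, the spherical and Gaussian averages coincide. For $G_\ell\succ0$ we therefore have exactly

$$\mathbb E[G_{\ell+1}\mid \text{past}]=(1-h)G_\ell+hF(G_\ell),\qquad h=k/d. \tag{3}$$

## 4 How can matching forget the target?

Two independent samples from $\mathcal N(0,I_d/d)$ have $G_0\approx I$. They are nearly regular simplices in nearly orthogonal subspaces. We compute the effect of one iteration on a small overlap between them.

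Let $g,v$ be independent standard Gaussians on $H$, and write $s=s(g,v)$. The vector $z=\mathbb E g^\uparrow$ consists of the expected order statistics of $N$ independent standard normals. Define

$$\rho=\frac{|z|^2}{n}<1,\qquad \lambda=\frac{N|z|^2}{n^2}.$$

The vector $s$ is a uniform permutation of $v^\uparrow$, independent of the order of $v$. Hence

$$s\sim\mathcal N(0,I),\qquad \mathbb E[v\mid g,s]=0. \tag{4}$$

An operator on $H$ that commutes with all permutations is a multiple of $I$. Taking traces gives $\mathbb E[sg^\top\mid v]=\langle z,v^\uparrow\rangle I/n$.

In the same way, $\mathbb E[\langle z,v^\uparrow\rangle vv^\top]=N|z|^2I/n$. Here we used that $\langle z,v^\uparrow\rangle$ is homogeneous of degree one and that $\mathbb E|v|^3/\mathbb E|v|=n+1$. For every operator $B$ on $H$, it follows that

$$\mathbb E[sg^\top]=\rho I,\qquad \mathbb E[s\,(g^\top Bv)\,v^\top]=\lambda B. \tag{5}$$

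The second identity says that IDT multiplies a small overlap $G^{XY}=B$ by $\lambda$, to first order. The classical values of $z$ give:

| $N$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $\lambda$ | 1.273 | 1.074 | 1.020 | 0.9985 | 0.988 | 0.977 |

From five points on, an iteration shrinks the overlap with the target.

For general $\gamma$, (4) and (5) give $F(\mathrm{diag}(\sigma I,I))=\mathrm{diag}(\varphi(\sigma)I,I)$, where

$$\varphi(\sigma)=(1-\gamma)^2\sigma+2\gamma(1-\gamma)\rho\sqrt\sigma+\gamma^2 .$$

The mean-field orbit from $I$ is thus

$$\overline G_\ell=\mathrm{diag}(\sigma_\ell I,I),\qquad \sigma_0=1,\qquad \sigma_{\ell+1}=(1-h)\sigma_\ell+h\varphi(\sigma_\ell).$$

The function $\varphi$ is nondecreasing and concave, with $\varphi(0)=\gamma^2$ and $\varphi(1)\le1$. So it has a unique fixed point $\sigma_*\in(0,1]$, and its slope beyond $\sigma_*$ is at most $1-\gamma^2$. Consequently,

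$$0\le\sigma_\ell-\sigma_*\le e^{-\gamma^2h\ell}. \tag{6}$$

We write $G_*=\mathrm{diag}(\sigma_*I,I)$. For IDT, $\overline G_\ell=G_*=I$.

## 5 Main results

### 5.1 An exponential lower bound

The source is orthogonal to the target along the whole mean-field orbit. Our first theorem shows that the chain follows this orbit for exponentially long.

**Theorem 1 (Metastability).** *For every $\gamma\in(0,1]$ there is $N_\gamma\ge5$, with $N_1=5$, such that the following holds. For $N\ge N_\gamma$ and $\delta>0$, there are $\varepsilon,c,d_0>0$, depending only on $\gamma,N,\delta$, such that*

$$\mathbb P\Big\{\max_{\ell\le e^{cd}}\|G_\ell-\overline G_\ell\|\le\delta\Big\}\ge1-e^{-cd}$$

*whenever $d\ge d_0$, $1\le k\le d$ and $\|G_0-I\|\le\varepsilon$.*

**Remark.** The value five is sharp for this mechanism. For $\gamma=1$ and $2\le N\le4$ we have $\lambda>1$, so $G_*$ is linearly unstable.

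### 5.2 A matching upper bound

**Theorem 2 (Exact termination).** *Let $y_1,\dots,y_N\in\mathbb R^r$ be distinct, with $r\ge3$. There are $\eta_0,C>0$, depending only on these points, such that the following holds for all $d\ge r$. Let $\nu=\sum_aw_a\delta_{y'_a}$ have arbitrary positive weights and atoms $y'_a\in\mathbb R^r\subset\mathbb R^d$ with $|y'_a-y_a|\le\eta_0$. For every source and every rule for ties, IDT satisfies*

$$\mathbb E\,T\le d^{Cd}.$$

*If IDT is run by sorting two clouds of $M$ points, possibly with repetitions, then*

$$\mathbb E\,T\le e^{Cd},$$

*where $\eta_0$ and $C$ may also depend on $M$.*

Taking $r=d$ shows that IDT terminates almost surely for every finitely supported target in dimension at least three. The algorithm is equivariant in law under rigid motions, so the position of $\mathbb R^r$ inside $\mathbb R^d$ is irrelevant.

**Proof sketch.** For Theorem 1, we show that $F$ contracts near $G_*$ in all directions that leave the target fixed. Leaving this neighborhood then requires a large deviation of the sums in (2).

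For Theorem 2, observe that after an iteration each coordinate of a particle is copied from some atom. We construct a finite sequence of frames that acts as a sorting network and makes all coordinates copy the same atom. Random frames imitate this sequence with a probability that we bound from below, which gives a Doeblin condition.

## 6 Consequences

### 6.1 Random point clouds

**Corollary 3.** *Fix $\gamma$ and $N\ge N_\gamma$, and draw all source and target points independently from $\mathcal N(0,I_d/d)$. There are $c,C>0$ such that, for large $d$ and any $k$, with probability at least $1-e^{-cd}$,*

$$W_2^2(\mu_\ell,\nu)\ge\tfrac12,\qquad d\,SW_2^2(\mu_\ell,\nu)\ge\tfrac12(1-\rho^2)\qquad\text{for all }\ell\le e^{cd}.$$

*For IDT and every fixed $N\ge5$, we have $e^{cd}\le T\le e^{Cd}$ with the same probability.*

*Proof.* The matrix $G_0$ is the sample second moment of $d$ standard Gaussians on $H\oplus H$. So $\|G_0-I\|\le\varepsilon$ except with exponentially small probability.

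Centering can only decrease either distance. For the centered clouds,

$$W_2^2=\frac1N\min_\Pi\operatorname{tr}\big(G^{XX}+G^{YY}-2G^{XY}\Pi\big),\qquad d\,SW_2^2=\frac1N\,\mathbb E_{(u,v)\sim\mathcal N(0,G)}|u^\uparrow-v^\uparrow|^2,$$

where $\Pi$ ranges over permutations. Both expressions are continuous in $G$. At $\mathrm{diag}(\sigma I,I)$ they equal

$$\frac nN(1+\sigma)\qquad\text{and}\qquad\frac nN\big(1+\sigma-2\rho\sqrt\sigma\big)\ge\frac nN(1-\rho^2). \tag{7}$$

Since $n/N\ge4/5$, Theorem 1 with small $\delta$ gives the lower bounds.

Let $e_i$ be the projection on $H$ of the $i$-th standard basis vector. The target is congruent to $\{(G^{YY})^{1/2}e_i\}$, which lies within $\varepsilon$ of the regular simplex $\{e_i\}$. Take $\varepsilon\le\eta_0$. Theorem 2 with $r=n$ and Markov's inequality give the upper bound. ∎

### 6.2 The trap is not a critical point

By (7), the derivative of $d\,SW_2^2$ with respect to the scale $\sqrt\sigma$ of the source is $2(n/N)(\sqrt\sigma-\rho)$. The proof of Lemma 6 shows that $\sqrt{\sigma_*}>\lambda>\rho$. Hence, for small $\delta$, shrinking the source is a uniform descent direction throughout the period covered by Theorem 1. The average update does shrink the source, but the fluctuation of the update restores its size in directions nearly orthogonal to the target.

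### 6.3 Generic targets

**Corollary 4.** *Let $d\ge3$. There is a dense $G_\delta$ set of targets in $(\mathcal P_2(\mathbb R^d),W_2)$ for which IDT satisfies $\mathbb E\,W_2(\mu_\ell,\nu)\to0$, uniformly over sources.*

*Proof.* For a sequence $Q$ of $\ell$ frames, let $D_\ell(\nu,Q)$ be the supremum of $W_2(\mu_\ell,\nu)$ over all runs. Each of $x_1,\dots,x_\ell$ has the same second moment $\int|x|^2d\nu$. In particular, $D_\ell$ is locally bounded.

If $(\nu_i,Q_i)\to(\nu,Q)$, the corresponding laws of $(x_1,\dots,x_\ell)$ are tight. Every weak limit is a run for $(\nu,Q)$, with $x_0=x_1$, because both defining conditions are closed. The second moments also converge. Thus $D_\ell$ is upper semicontinuous, and by Fatou's lemma so is $\nu\mapsto\mathbb E D_\ell(\nu,Q)$.

This expectation is nonincreasing in $\ell$, since a run without its first step is a run. Its limit is therefore upper semicontinuous, and the zero set of the limit is a $G_\delta$. That set contains all finitely supported targets, because the event used in Section 7.5 to prove $\mathbb ET\le d^{Cd}$ depends only on the frames and terminates all runs. Finitely supported targets are dense. ∎

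## 7 Proofs of the main theorems

### Main tools: a correlation inequality and normal order statistics

Barthe, Cordero-Erausquin, Ledoux and Maurey [18] prove the following Brascamp–Lieb inequality on the rotation group. For a Haar frame and nonnegative functions $f_j$ on the sphere,

$$\mathbb E\prod_{j\le d}f_j(q_j)\le\prod_{j\le d}\big(\mathbb Ef_j(q_j)^2\big)^{1/2}. \tag{8}$$

We also use the closed form of $z$ for $N=5$ [19]. With $\vartheta=\frac6\pi\arcsin\frac13=0.64904\ldots$, its entries are

$$0,\qquad\pm\frac{5(1-\vartheta)}{2\sqrt\pi},\qquad\pm\frac{5(1+\vartheta)}{4\sqrt\pi}.$$

Therefore

$$|z|^2=\frac{25}{8\pi}\big((1+\vartheta)^2+4(1-\vartheta)^2\big)=3.1950\ldots<\frac{16}5. \tag{9}$$

### 7.1 Fluctuations of order statistics

In this subsection $g_1,g_2,\dots$ are independent standard normals, and $g_{(i)}$ are the order statistics of the first $N$. With $\mathrm{He}_3(x)=x^3-3x$, put

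$$V_N=\sum_i\operatorname{Var}g_{(i)}=N-|z|^2,\qquad J_N=\sum_i\operatorname{Cov}\big(g_{(i)},\mathrm{He}_3(g_{(i)})\big).$$

**Lemma 5.** *We have $\lambda<1$ for all $N\ge5$. As $N\to\infty$, both $V_N$ and $J_N$ tend to infinity and are $o(N)$.*

*Proof.* The inequality $\lambda<1$ is equivalent to $V_N>2-1/N$. For $N=5$ it is (9). We proceed by induction.

Let $R_N$ be the rank of $g_1$ among $g_1,\dots,g_N$, so that $V_N/N=\mathbb E\operatorname{Var}(g_1\mid R_N)$. Let $\beta=R_{N+1}-R_N\in\{0,1\}$. Given $R_{N+1}$, exchangeability makes $\beta$ independent of $g_1$. Thus

$$\frac{V_{N+1}}{N+1}=\mathbb E\operatorname{Var}(g_1\mid R_N,\beta).$$

Condition on $R_N=i$. Then $U=\Phi(g_1)$ has law $\mathrm{Beta}(i,N+1-i)$, and $\beta$ is Bernoulli with parameter $U$. In particular, $\operatorname{Var}U=\operatorname{Var}\beta/(N+2)$. Since $\beta$ is binary, observing it reduces the expected variance of $g_1$ by

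$$\frac{\operatorname{Cov}(g_1,\beta)^2}{\operatorname{Var}\beta}=\frac{\operatorname{Cov}(g_1,U)^2}{\operatorname{Var}\beta}\le\frac{\operatorname{Var}g_1}{N+2}.$$

Averaging over $i$ and using $V_N\ge9/5$ gives

$$V_{N+1}\ge V_N\Big(1+\frac1{N(N+2)}\Big)>2-\frac1N+\frac1{N(N+1)}=2-\frac1{N+1}.$$

Next, write $V_N=\int_0^1N\operatorname{Var}g_{(\lceil pN\rceil)}\,dp$. The central limit theorem for sample quantiles has limiting variance $p(1-p)/\Phi'(\Phi^{-1}(p))^2$. By Fatou's lemma,

$$\liminf V_N\ge\int_{\mathbb R}\frac{\Phi(1-\Phi)}{\Phi'}=\infty,$$

since the integrand is asymptotic to $1/|x|$. Moreover, $2V_N/N$ is the expected $W_2^2$ distance between two independent Gaussian empirical measures, so it tends to zero.

Finally, let $a_i,b_i$ be independent copies of $g_{(i)}$. Then

$$J_N=\tfrac12\sum_i\mathbb E\big[(a_i-b_i)^2(a_i^2+a_ib_i+b_i^2-3)\big].$$

The second factor is always at least $-3$, and it is at least $1$ unless $|a_i|,|b_i|\le3$. In that case $|a_i-b_i|\le|\Phi(a_i)-\Phi(b_i)|/\Phi'(3)$. Since $\operatorname{Var}\Phi(g_{(i)})\le1/(4N)$, we get $J_N\ge V_N-\Phi'(3)^{-2}$. Cauchy–Schwarz gives $|J_N|\le\sqrt{6NV_N}=o(N)$. ∎

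### 7.2 Stability of the fixed point

**Lemma 6.** *For each $\gamma$ there is $N_\gamma\ge 5$, with $N_1=5$, such that for $N\ge N_\gamma$ there are $\kappa<1$ and $K<\infty$ satisfying*

$$\|F(G)-G_*\|\le\kappa\|G-G_*\|+K\|G^{YY}-I\|$$

*in a neighborhood of $G_*$.*

*Proof.* The map $F$ is smooth, fixes $G_*$ and preserves the $YY$ block. It suffices to show that its derivative at $G_*$ has norm less than one on perturbations whose $YY$ block is zero.

Put $\tau=\sqrt{\sigma_*}$. Perturb the $XX$ block by $\tau^2A$, with $A$ symmetric, and the $XY$ block by $\tau B$. Differentiating the Gaussian density shows that the derivative of $F$ is

$$\mathbb E\Big[\psi(\tau g,v)^{\otimes2}\Big(\tfrac12(g^\top Ag-\operatorname{tr}A)+g^\top Bv\Big)\Big].$$

By (4), its $XX$ block does not involve $B$, and its $XY$ block does not involve $A$. We treat the two blocks separately.

*The $XY$ block.* By (5), this block is multiplied by $1-\gamma+\gamma\lambda/\tau$, so we need $\lambda<\tau$. For $\gamma=1$ we have $\tau=1$, and Lemma 5 applies.

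In general, $\tau$ is the positive root of $p(x)=(2-\gamma)x^2-2(1-\gamma)\rho x-\gamma$. We have $\lambda-\rho=\rho/n$ and

$$1+\lambda^2-2\rho\lambda\ge1-\rho^2\ge1-\rho=(V_N-1)/n.$$

For $N\ge5$, it follows that

$$p(\lambda)=2\lambda(\lambda-\rho)-\gamma(1+\lambda^2-2\rho\lambda)\le\frac{2-\gamma(V_N-1)}n .$$

This is negative for large $N$, which gives $\lambda<\tau$.

*The $XX$ block.* The perturbation $\tau^2A$ is mapped to

$$(1-\gamma)^2\tau^2A+2\gamma(1-\gamma)\tau\,\mathcal CA+\gamma^2\mathcal SA,$$

where, for symmetric $A'$,

$$\langle A',\mathcal CA\rangle=\tfrac12\operatorname{Cov}(g^\top A's,\,g^\top Ag),\qquad\langle A',\mathcal SA\rangle=\tfrac12\operatorname{Cov}(s^\top A's,\,g^\top Ag).$$

Since $\tau^2=(1-\gamma)^2\tau^2+2\gamma(1-\gamma)\tau\rho+\gamma^2$, it is enough to prove $\|\mathcal S\|_{\rm op}<1$ and, when $\gamma<1$, $\|\mathcal C\|_{\rm op}\le\rho$.

Both $s$ and $g$ are standard Gaussians, so Cauchy–Schwarz gives $\langle A',\mathcal SA\rangle\le\|A\|\|A'\|$. Equality for nonzero $A,A'$ would make $g^\top Ag$ almost surely a function of $v$ and the order of $g$. This polynomial would then be constant on an open cone, forcing $A=0$. By compactness, $\|\mathcal S\|_{\rm op}<1$. This completes the case $\gamma=1$.

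To bound $\mathcal C$, let $\chi(u)=\langle z,u^\uparrow\rangle$, so that $\mathbb E[s\mid g]=\nabla\chi(g)$. Higher derivatives of $\chi$ are taken in the sense of distributions. For $u\sim\mathcal N(0,\Sigma)$, integration by parts gives

$$\mathbb E[u^\top A'\nabla\chi(u)]=\langle\Sigma A',\mathbb E\nabla^2\chi(u)\rangle.$$

By (5), $\mathbb E\nabla^2\chi(g)=\rho I$. Differentiating at $\Sigma=I$ in the direction $A$ yields

$$\langle A',\mathcal CA\rangle=\rho\langle A,A'\rangle+\tfrac12\mathcal D[A,A'],\qquad \mathcal D=\mathbb E\nabla^4\chi(g).$$

The quartic form of $\mathcal D$ is a symmetric polynomial on $H$. It therefore equals $3a|x|^4+b\sum_ix_i^4$ for some $a,b$, and

$$\mathcal D[A,A']=a\big(\operatorname{tr}A\operatorname{tr}A'+2\langle A,A'\rangle\big)+b\sum_iA_{ii}A'_{ii}.$$

Two identities determine $a$ and $b$. First, differentiating $\mathbb E\chi(\sqrt\sigma g)=\sqrt\sigma|z|^2$ twice at $\sigma=1$ gives $\mathcal D[I,I]=-|z|^2$.

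Second, $\chi$ is invariant under shifts along $\mathbf 1$, so we may take $g$ standard in $\mathbb R^N$. Then

$$\sum_i\mathcal D[e_i^{\otimes 2},e_i^{\otimes2}]=\sum_i\mathbb E\,\partial_i^4\chi=\sum_iz_i\,\mathbb E\,\mathrm{He}_3(g_{(i)})=-J_N,$$

where the last step uses $\mathbb E[g_1\mathrm{He}_3(g_1)]=0$. Explicitly,

$$a\,n(n+2)+b\frac{n^2}N=-|z|^2,\qquad3a\frac{n^2}N+b\frac{n^4+n}{N^3}=-J_N .$$

Divide both equations by $N$ and apply Lemma 5. This gives $Na\to-1$ and $b\to0$. Since $J_N\to\infty$, the second equation then forces $b<0$ for large $N$.

For such $N$, the form $\mathcal D$ is negative semidefinite, with operator norm at most $|a|(n+2)+|b|=1+o(1)$. As $\rho\to1$, the symmetric operator $\mathcal C$ has spectrum in $[0,\rho]$ for large $N$. ∎

### 7.3 Proof of Theorem 1

Let $\mathcal U$ be the closed $3\delta$-neighborhood of the segment from $I$ to $G_*$. Decrease $\delta$ so that $\mathcal U$ consists of positive definite matrices and Lemma 6 holds within $2\delta$ of $G_*$. It suffices to prove the theorem with $3\delta$ in place of $\delta$. No constant below depends on $d$ or $k$.

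*The noise.* Let $\Xi_\ell=G_{\ell+1}-(1-h)G_\ell-hF(G_\ell)$ if $G_\ell\in\mathcal U$, and $\Xi_\ell=0$ otherwise. Fix a matrix $E$ with $\|E\|=1$ and condition on the past. By (2) and (3),

$$d\langle E,\Xi_\ell\rangle=\sum_{j\le k}f(q_j),\qquad\mathbb Ef(q_j)=0,\qquad|f(q)|\le C(1+d|Pq|^2),$$

where $P$ is a projection of rank $2n$.

The variable $d|Pq|^2$ is the conditional expectation of a chi-squared variable with $2n$ degrees of freedom, given the direction of a Gaussian vector. By Jensen's inequality, $f$ is subexponential uniformly in $d$. Thus (8) gives, for $|t|\le t_0$,

$$\mathbb E\big[e^{td\langle E,\Xi_\ell\rangle}\mid\text{past}\big]\le\big(\mathbb Ee^{2tf}\big)^{k/2}\le e^{C'kt^2}.$$

Define $R_0=0$ and $R_{\ell+1}=(1-h)R_\ell+\Xi_\ell$. Since $\sum_{i\ge0}(1-h)^{2i}\le d/k$, iterating the last bound gives $\mathbb Ee^{td\langle E,R_\ell\rangle}\le e^{C'dt^2}$.

Apply Chernoff's inequality, and take a union bound over times and matrix entries. For every $\varepsilon>0$ there is $c>0$ such that, for large $d$, with probability at least $1-e^{-cd}$,

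$$\|R_\ell\|\le\varepsilon\qquad\text{for all }\ell\le e^{cd}.$$

*The drift.* Work on this event and put $\tilde G_\ell=G_\ell-R_\ell$. As long as $G_\ell\in\mathcal U$,

$$\tilde G_{\ell+1}=(1-h)\tilde G_\ell+hF(G_\ell).$$

The estimates below keep $G_\ell$ in $\mathcal U$, by induction.

By (6), there is a constant $K_0$ such that $\|\overline G_\ell-G_*\|\le\delta/2$ for $\ell\ge\ell_0=\lceil K_0/h\rceil$. Let $\Lambda$ be a Lipschitz constant of $F$ on $\mathcal U$. The quantity $\|\tilde G_\ell-\overline G_\ell\|+\varepsilon$ is at most $2\varepsilon$ initially, and grows by a factor of at most $1+h\Lambda$ per step.

Choose $\varepsilon$ so that $2\varepsilon e^{\Lambda(K_0+1)}\le\delta/2$. Then $\|G_\ell-\overline G_\ell\|\le\delta/2$ for $\ell\le\ell_0$, and $\|\tilde G_{\ell_0}-G_*\|\le\delta$.

Require also $(1+K)\varepsilon\le(1-\kappa)\delta$. If $\|\tilde G_\ell-G_*\|\le\delta$, Lemma 6 gives

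$$\|\tilde G_{\ell+1}-G_*\|\le(1-h)\delta+h\big(\kappa(\delta+\varepsilon)+K\varepsilon\big)\le\delta .$$

Hence $\|G_\ell-\overline G_\ell\|\le\delta+\varepsilon+\delta/2\le3\delta$ for $\ell_0\le\ell\le e^{cd}$. ∎

### 7.4 A sequence of frames that terminates every run

We now turn to IDT with target $\sum_aw_a\delta_{y_a}$ in $\mathbb R^r$. The case $N=1$ is immediate, so assume $N\ge2$.

After a step in a frame $(q_j)$, the particle has *labels* $L_1,\dots,L_r$. Each label has law $w$, and $\langle x,q_j\rangle=\langle y_{L_j},q_j\rangle$. When several atoms have the same projection, we draw the label among them in proportion to their weights. A vector is *regular* if the projections of the atoms on it are distinct. A frame is regular if all its vectors are.

**Sorting principle.** Let $U,U'$ be comonotone, and let $B,B'$ have the same law. Suppose that, for two independent copies, $B<\tilde B$ implies $U<\tilde U$, and $B'<\tilde B'$ implies $U'<\tilde U'$. Then $B$ and $B'$ are comonotone, and so $B=B'$ almost surely.

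As a first application, suppose that two consecutive frames are sufficiently close to a frame $(p_j)$. Their labels then satisfy

$$\langle y_{L'_j},p_j\rangle=\langle y_{L_j},p_j\rangle\qquad\text{for all }j. \tag{10}$$

Indeed, particles are bounded by $\sqrt r\max_a|y_a|$. The old and new projections on the new $j$-th vector are therefore uniformly close to $B=\langle y_{L_j},p_j\rangle$ and $B'=\langle y_{L'_j},p_j\rangle$, which take finitely many values.

By (10) and compactness, a finely subdivided path of regular frames changes no label.

**Lemma 7.** *Let $r\ge3$. There are frames $P_1,\dots,P_m$ of $\mathbb R^r$, depending only on the atoms, such that every labeled run along them ends with $L_1=\dots=L_r$ almost surely.*

*Proof.* Call the vectors $y_a-y_b$, $a\ne b$, *differences*. Choose a regular frame $P=(p_j)$ such that, in every plane $\operatorname{span}(p_2,p_j)$ with $j\ge3$,

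1. the projections of any two differences have a nonzero inner product;
2. the projections of non-parallel differences are not parallel.

Each requirement fails on the zero set of an analytic function on $SO(r)$, so it suffices to satisfy each one separately. For the second, take the plane spanned by the two differences. For the first, take the plane spanned by their bisector and a vector orthogonal to both. If they are parallel, take any plane containing them.

Number the atoms so that $\langle y_a,p_1\rangle$ increases with $a$. Start with the frame $P$. Rotate one of the planes above through a full turn, in small steps, keeping the other vectors fixed.

The frame fails to be regular at finitely many angles. At such an angle, property 1 implies that only one vector $p$ is not regular. Let $L$ be its label. By property 2, the differences orthogonal to $p$ are all parallel to a single difference $\Delta$. A *class* is a maximal set of atoms with the same projection on $p$.

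*A detour sorts each class.* Step from a nearby angle onto the irregular frame. Then rotate the pair $(p,p_1)$ by a small angle $\epsilon$, so that $p$ becomes

$$\tilde p=\cos\epsilon\;p+\sin\epsilon\;p_1 .$$

Choose the sign of $\epsilon$ so that $\langle\Delta,\tilde p\rangle$ has the sign that $\langle\Delta,p\rangle$ takes just after the irregular angle.

Now resume the turn while reducing $\epsilon$ to zero. Along this short path the two terms of $\langle\Delta,\tilde p\rangle$ have the same sign and do not both vanish. The path is therefore regular.

By (10), the detour preserves the class of $L$ and all other labels, including $L_1$. At the tilting step, the comonotone variables are

$$\cos\epsilon\,\langle y_L,p\rangle+\sin\epsilon\,\langle y_{L_1},p_1\rangle\qquad\text{and}\qquad\cos\epsilon\,\langle y_{L'},p\rangle+\sin\epsilon\,\langle y_{L'},p_1\rangle .$$

The first terms are constant on each class. So, conditionally on the class, the new label $L'$ is comonotone with $L_1$.

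*$N$ turns sort all atoms.* We argue as in the zero–one principle for sorting networks [20]. Fix a rotating vector with label $L$ and a threshold $1\le i<N$. Put

$$\pi_a=\mathbb P(L=a,\ L_1>i),\qquad a_-=\min\{a:\pi_a>0\},\qquad a_+=\max\{a:\pi_a<w_a\}.$$

A detour for this vector preserves the sum of $\pi_a$ over each class. Afterwards, no $a<b$ in the same class have both $\pi_a>0$ and $\pi_b<w_b$. Thus the mass is packed into the highest indices of each class. It follows that $a_-$ never decreases and $a_+$ never increases.

Every pair of atoms shares a class at some angle of a turn. While $a_-<a_+$, each turn therefore changes $a_-$ or $a_+$. After $N$ turns we have $a_-\ge a_+$, and this persists.

At that point $\pi_a=0$ for $a<a_-$ and $\pi_a=w_a$ for $a>a_-$. Since $\sum_a\pi_a=\sum_{a>i}w_a$, we get $\pi_a=w_a\mathbf 1\{a>i\}$. This holds for every $i$, so $L=L_1$.

Performing $N$ turns in each plane $\operatorname{span}(p_2,p_j)$ proves the lemma. No choice depended on the weights or on the run. ∎

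### 7.5 Proof of Theorem 2

*Approximate frames suffice.* Let $\eta\le\eta_0\le1$, and let $R$ bound all $|y_a|$ and $|y'_a|$. Suppose that $m$ consecutive frames of $\mathbb R^d$ satisfy

$$|q_{\ell,j}-p_{\ell,j}|\le\eta\qquad(\ell\le m,\ j\le r), \tag{11}$$

where $p_{\ell,j}$ are the vectors of Lemma 7. The remaining frame vectors are almost orthogonal to $\mathbb R^r$:

$$\sum_{j>r}\sum_{i\le r}\langle p_{\ell,i},q_{\ell,j}\rangle^2=\sum_{i\le r}\sum_{j>r}\langle p_{\ell,i}-q_{\ell,i},q_{\ell,j}\rangle^2\le r\eta^2. \tag{12}$$

Take any run $x_\ell$ for $\nu$ along these frames, with labels $L_{\ell,j}$. Define

$$\hat x_\ell=\sum_{j\le r}\langle y_{L_{\ell,j}},p_{\ell,j}\rangle\,p_{\ell,j}.$$

By (11) and (12), $|x_\ell-\hat x_\ell|\le C_0\eta_0$, where $C_0$ depends only on $r$ and $R$.

For $\ell\ge2$, the numbers $\langle\hat x_{\ell-1},p_{\ell,j}\rangle$ and $\langle\hat x_\ell,p_{\ell,j}\rangle$ lie in a fixed finite set. If $\eta_0$ is small compared with the gaps of this set, a strict inequality between two of them implies the same strict inequality for the corresponding projections of the true run. A violation of comonotonicity for $\hat x$ would thus give one for $x$.

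So $\hat x$, with $\hat x_0=\hat x_1$, is a labeled run along $P_1,\dots,P_m$. By Lemma 7, the first $r$ final labels have a common value $L$. By (12),

$$|x_m-y'_L|\le2R\sqrt r\,\eta\qquad\text{almost surely}. \tag{13}$$

The orthonormal $r$-tuples in $\mathbb R^d$ can be covered by $(3/\eta)^{rd}$ balls of radius $\eta$ in the norm $\max_j|\cdot|$, centered at such tuples. All these balls have the same Haar measure. Hence (11) has probability at least $(\eta/3)^{rdm}$.

*The last step for a general source.* Take $\eta_0$ small enough that the atoms $y'_a$ are separated by a constant. For a unit vector $u$ and a uniform unit vector $q$, we have $\mathbb P(|\langle u,q\rangle|\le t)\le t\sqrt d$.

By a union bound, there is $c_1>0$ such that, with probability at least $1/2$, every vector of the next frame separates all atoms by more than $c_1d^{-3/2}$. Choose $\eta$ of order $d^{-3/2}$ with $4R\sqrt r\,\eta\le c_1d^{-3/2}$. Then (13) and the sorting principle give $x_{m+1}=y'_L$.

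Thus a block of $m+1$ frames terminates all runs with probability at least $\alpha=\frac12(\eta/3)^{rdm}$. It follows that $\mathbb ET\le(m+1)/\alpha\le d^{Cd}$.

*The last step for $M$ particles.* Here we can keep $\eta$ constant. By the first bound, we may assume that $d$ is large. Put $r'=r+M$, and fix an orthonormal basis $b_0,\dots,b_{r'-1}$ of $\mathbb R^{r'}\supset\mathbb R^r$ whose vectors are all regular. For small $\eta_0$, each $b_i$ separates the atoms $y'_a$ by at least some constant $2\beta>0$.

After step $m$, identify $\mathbb R^{r'}$ with a subspace containing $\mathbb R^r$ and all particles, by an isometry that fixes $\mathbb R^r$. The projections of the next frame on this subspace are jointly distributed as

$$\Big(\sum_{i\le d}g_i^{\otimes2}\Big)^{-1/2}g_j,\qquad j\le d,$$

for independent standard Gaussians $g_j\in\mathbb R^{r'}$.

For a constant $\eta'>0$, the event that $|g_j-b_{j\bmod r'}|\le\eta'$ for all $j$ has probability $e^{-O(d)}$. On this event,

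$$\frac{r'}d\sum_{i\le d}g_i^{\otimes2}=I+O(\eta'+1/d).$$

For small $\eta'$ and large $d$, each projected frame vector is therefore a positive multiple of a vector of norm at most $2$ that separates the atoms by at least $\beta$.

Choose a constant $\eta$ with $8R\sqrt r\,\eta<\beta$. By (13) and the sorting principle, every particle lands on its atom. Each block now succeeds with conditional probability at least $e^{-O(d)}$, so $\mathbb ET\le e^{Cd}$. ∎

## 8 Limitations and Future Directions

**Sample size and constants.** We keep $N$ fixed as $d$ grows, and we do not estimate the constants in the exponents. For five points the stability margin is only about $0.0015$, so the effect may need a very large dimension to become visible. It would be useful to locate its onset jointly in $N$ and $d$.

**Small and decreasing steps.** The quantity $V_N$ is of order $\log\log N$ [21], so our threshold $N_\gamma$ is doubly exponential in $1/\gamma$. The proof of Lemma 6 also shows that $G_*$ is linearly unstable when

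$$\gamma<\frac{2\lambda(\lambda-\rho)}{1+\lambda^2-2\rho\lambda}.$$

We have not proved fast convergence in that range. Our lower bound does not apply to decreasing steps.

**Scope of the upper bound.** Theorem 2 concerns $\gamma=1$ and $k=d$. Its sorting construction needs a third dimension, so it does not cover the plane. Corollary 4 is a statement about Baire category and does not decide convergence for a prescribed smooth density.

## References

[1] F. Pitié, A. Kokaram, R. Dahyot. Automated colour grading using colour distribution transfer. *Computer Vision and Image Understanding*, 2007.

[2] J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2011.

[3] S. Chen, R. Gopinath. Gaussianization. *NeurIPS*, 2000.

[4] V. Laparra, G. Camps-Valls, J. Malo. Iterative Gaussianization: from ICA to random rotations. *IEEE Transactions on Neural Networks*, 2011.

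[5] A. Liutkus, U. Şimşekli, S. Majewski, A. Durmus, F.-R. Stöter. Sliced-Wasserstein flows: nonparametric generative modeling via optimal transport and diffusions. *ICML*, 2019.

[6] B. Dai, U. Seljak. Sliced iterative normalizing flows. *ICML*, 2021.

[7] S. Li, C. Moosmüller. Measure transfer via stochastic slicing and matching. arXiv:2307.05705, 2023.

[8] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, 2013.

[9] G. Cozzi, F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313, 2024.

[10] G. Thurin, C. Boyer, K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.

[11] F. Draxler et al. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.

[12] E. Tanguy, R. Flamary, J. Delon. Properties of discrete sliced Wasserstein losses. *Mathematics of Computation*, 2025.

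[13] C. Vauthier, Q. Mérigot, A. Korba. Properties of Wasserstein gradient flows for the sliced-Wasserstein distance. Preprint, 2025.

[14] Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910, 2026.

[15] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.

[16] A. Joudaki, H. Daneshmand, F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076, 2022.

[17] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[18] F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011.

[19] B. Arnold, N. Balakrishnan, H. Nagaraja. *A First Course in Order Statistics*. Wiley, 1992.

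[20] D. Knuth. *The Art of Computer Programming, Vol. 3: Sorting and Searching*. Addison-Wesley, 1973.

[21] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 2019.
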